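# Continuum Many Tense Logics above S4 Have Uniform Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maksimova proved that only finitely many normal extensions of $\mathbf{S4}$, and only eight superintuitionistic logics, have the Craig interpolation property. This paper shows that both finiteness theorems fail once the converse direction is added to the language, and that they fail even for uniform interpolation. To each normal subgroup of the free group on two generators we assign a different Kripke complete extension of the tense logic $\mathbf{S4t}$ with the uniform interpolation property. The future fragment and the past fragment of each of these logics are both $\mathbf{Grz}$. We also obtain continuum many bi-intermediate logics with uniform interpolation, and continuum many extensions of $\mathbf{S4t}$ with Craig but without uniform interpolation. The proof constructs partial orders carrying an auxiliary structure that every temporal bisimulation must respect.

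## 1 Introduction

Tense logic, which goes back to Prior [12], pairs a future necessity $\Box$ with a past necessity $\blacksquare$ interpreted by the converse relation. The tense logic $\mathbf{S4t}$ of quasi-orders is related to bi-intuitionistic logic as $\mathbf{S4}$ is related to intuitionistic logic [19]. It is therefore natural to ask which parts of the theory of extensions of $\mathbf{S4}$ survive the addition of $\blacksquare$.

One of the best-known parts of that theory concerns interpolation. The *Craig interpolation property* says that a provable implication factors through a formula in the variables shared by its two sides. The *uniform interpolation property* says that this formula can be chosen from the antecedent and the shared variables alone. Maksimova showed that exactly eight superintuitionistic logics [8], and only finitely many normal extensions of $\mathbf{S4}$ [9], have Craig interpolation. Santschi and Vooijs [14] recently completed the latter classification: there are exactly 37. Uniform interpolation holds for intuitionistic logic by Pitts [11] and for $\mathbf{Grz}$ by Visser [17], while Ghilardi and Zawadowski [5] showed that it fails for $\mathbf{S4}$.

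Much less is known in the presence of converse. Kowalski and Ono [6] proved Craig interpolation for bi-intuitionistic logic, and Wolter [18] refuted it for many tense logics of linear time. Sano [13] proved uniform interpolation for the minimal tense logic, for its reflexive extension and for its extensions by constant formulas, and showed that it fails for $\mathbf{S4t}$. He asked for further tense logics with the property. As far as we know, it has been open whether infinitely many extensions of $\mathbf{S4t}$, or of bi-intuitionistic logic, have even Craig interpolation.

This paper shows that both families contain continuum many logics with uniform interpolation (Theorem 7.3 and Corollary 7.4). In fact, the normal subgroups of the free group of rank two, ordered by inclusion, embed into the extensions of $\mathbf{S4t}$ with uniform interpolation. All the logics in the image have the same one-directional fragments, so the phenomenon is due entirely to the interaction of past and future.

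Above the provability logic $\mathbf{GL}$, a continuum of logics with Craig interpolation is known [3, Chapter 14]. There, constant formulas can name parts of a frame, as they also do in the simulations of Thomason [16] and of Kracht and Wolter [7]. Above $\mathbf{S4t}$, every constant formula is equivalent to $\top$ or $\bot$. We follow the general idea of a simulation, but replace constants with a dichotomy. We attach a fixed finite graph recursively to extreme points of a partial order. On each connected component, a bisimulation then either identifies all maximal points and all minimal points, or recognizes the entire attached structure. This reduces the problem to a simpler polymodal logic. We treat that logic by the layered bisimulation method of Shavrukov [15], Ghilardi and Zawadowski [4] and Visser [17], with temporal bisimulations as in [13].

The paper is organized as follows. Section 2 fixes notation. Section 3 defines our frames, called scaffolds, and Section 4 analyzes bisimulations on them. Section 5 gives translations to and from a polymodal language, and Section 6 proves a bisimulation expansion lemma for that language. Section 7 derives the main theorem. Section 8 shows that dropping a finite height condition preserves Craig interpolation but destroys uniform interpolation. Section 9 lists some open questions.

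## 2 Preliminaries

Tense formulas are built from a countably infinite set of variables by the Boolean connectives, $\Box$ and $\blacksquare$. The duals of the two boxes are $\lozenge$ and $\blacklozenge$. On a partial order $(W,\le)$, the operator $\Box$ quantifies over the points above the current point and $\blacksquare$ over those below it. For a class $\mathbb F$ of partial orders, the set $\Lambda_{\mathbb F}$ of formulas valid on $\mathbb F$ is a normal extension of $\mathbf{S4t}$. A partial order has *finite height* if the sizes of its chains have a finite bound. We write $\mathsf P(\varphi)$ for the set of variables of $\varphi$.

**Definition 2.1.** A logic $\Lambda$ has the *Craig interpolation property* if, whenever $\varphi\to\psi\in\Lambda$, there is $\theta$ with $\mathsf P(\theta)\subseteq\mathsf P(\varphi)\cap\mathsf P(\psi)$ such that $\varphi\to\theta$ and $\theta\to\psi$ are in $\Lambda$. It has the *uniform interpolation property* if for all $\varphi$ and $p$ there is a formula $\exists p.\varphi$ satisfying:

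- (`variable`) $\mathsf P(\exists p.\varphi)\subseteq\mathsf P(\varphi)\setminus\{p\}$;
- (`derivability`) $\varphi\to\exists p.\varphi\in\Lambda$;
- (`uniformity`) if $\varphi\to\psi\in\Lambda$ and $p\notin\mathsf P(\psi)$, then $\exists p.\varphi\to\psi\in\Lambda$.

Bisimulations and bounded morphisms are always temporal: their conditions apply to each relation and to its converse. The same holds for $n$-bisimilarity, the layered version in which only $n$ successive moves have to be matched. We use the following standard facts for languages with finitely many modalities [1, Chapter 2].

**Fact 2.2.** Let $\mathsf P$ be a finite set of variables.

1. Up to equivalence, there are finitely many formulas over $\mathsf P$ of modal depth at most $n$. Two points agree on them iff they are $n$-bisimilar over $\mathsf P$.
2. Points that are bisimilar over $\mathsf P$ agree on all formulas over $\mathsf P$. The converse holds between $\omega$-saturated models.

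We also need van Benthem's characterization theorem relative to an elementary class.

**Lemma 2.3.** *Let $\mathcal C$ be an elementary class of Kripke models, possibly with additional structure. A first-order property of points that is invariant under $\mathsf P$-bisimulations between members of $\mathcal C$ is defined on $\mathcal C$ by a tense formula over $\mathsf P$.*

*Proof.* If two pointed members of $\mathcal C$ agree on all formulas over $\mathsf P$, then their $\omega$-saturated elementary extensions are bisimilar members of $\mathcal C$. So they agree on the property. Compactness now yields a defining formula. ∎

## 3 Scaffolds

We first fix two disjoint finite bipartite graphs $K^+$ and $K^-$, called *cells*. The two sides of each cell are called *upper* and *lower*.

**Definition 3.1.** The *core* of either cell has upper vertices $b$, $t_0,\dots,t_{107}$, $v_1,\dots,v_9$ and lower vertices $m$, $s_1,\dots,s_{107}$, $c_0,\dots,c_{17}$, $r_1,\dots,r_9$. Its edges are as follows.

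- There is a path $b,\ m,\ t_0,\ s_1,\ t_1,\ \dots,\ s_{107},\ t_{107}$.
- Each $v_i$ is adjacent to $r_i$, $c_{2i-2}$ and $c_{2i-1}$.
- In $K^+$, $c_a$ is adjacent to $t_i$ iff $\lfloor i/6\rfloor=a$. In $K^-$, $c_a$ is adjacent to $t_i$ iff $i\equiv a \pmod{18}$.

Next we add two *ports* $o_1,o_2$.

- In $K^+$ they are lower, $o_1$ is adjacent to $v_1,v_2$, and $o_2$ is adjacent to $v_3,v_4$.
- In $K^-$ they are upper, $o_1$ is adjacent to $r_1,r_2$, and $o_2$ is adjacent to $r_3,r_4$.

All upper vertices introduced so far, all $s_i$ and all $r_i$ are *marked*. Finally, each marked vertex receives a new neighbour of degree one, its *leaf*.

We put $(g,h):=(r_5,r_6)$ in $K^+$ and $(g,h):=(v_5,v_6)$ in $K^-$.

We call the vertices $c_a$ *columns*. Each column is adjacent to six of the $t_i$. The index sets of two different columns, from the same cell or not, share at most one element.

**Definition 3.2.** Let $\mathbf F$ be the free group on $\sigma_1,\sigma_2$. A *scaffold* is a partial order $X$ with additional structure as follows.

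- (`Order`) Every point is below a maximal point and above a minimal point, and no point is both maximal and minimal. Maximal points are called *upper vertices* and minimal points *lower vertices*. Distinct comparable vertices are *adjacent*, written $x\sim y$.
- (`Block`) Some vertices are designated as *blocks*. A function $f$ assigns to each vertex $x$ a block $f(x)\sim x$, and $x$ is called a *member* of $f(x)$. Every upper block has a member. Every point comparable with a block $e$ is a member of $e$ or a block.
- (`Cell`) Put $K(e):=K^+$ if the block $e$ is upper and $K(e):=K^-$ if it is lower. For each $k\in K(e)$ we are given a vertex $k(e)$ on the same side as $k$, which is a block iff $k$ is not a leaf. We have $f(e)=o_1(e)$. The members of a block $k(e)$ are exactly $\ell(e)$, if $k$ has a leaf $\ell$, and $e$, if $k=o_1$.
- (`Action`) $\mathbf F$ acts on the upper blocks and fixes those of the form $k(e)$.
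- (`Neighbour`) The vertices adjacent to $k(e)$ are exactly the following:
  - the vertices $k'(e)$ with $k'$ adjacent to $k$ in $K(e)$;
  - if $k$ is not a leaf, the *children* $o_1(k(e))$ and $o_2(k(e))$;
  - if $k$ is a port, the *root* $e$;
  - if $k=g$, the vertices $g(f(y))$ with $y$ adjacent to a member of $e$;
  - if $k=h$, the vertices $h(d)$ with $d$ a block adjacent to $e$;
  - if $e$ is upper and $k=r_{6+i}$ with $i\in\{1,2\}$, the vertex $v_9(\sigma_i e)$;
  - if $e$ is upper and $k=v_9$, the vertices $r_{6+i}(\sigma_i^{-1}e)$ for $i\in\{1,2\}$.

The neighbours in the last four clauses are called *links*.

We say that $k(e)$ has *sort* $k$, where vertices of $K^+$ and $K^-$ count as different sorts even if they have the same name. We call $k(e)$ a *leaf* if $k$ is a leaf, and a *cell block* otherwise. Apart from the root of a port, every neighbour of a cell block is a cell block or a leaf.

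The scaffolds form an elementary class that is closed under disjoint unions. Section 5 constructs many of them.

**Definition 3.3.** Let $N$ be a normal subgroup of $\mathbf F$. An *$N$-scaffold* is a scaffold on which $N$ acts trivially. We write $\Lambda_N$ for the tense logic of the underlying orders of the $N$-scaffolds of finite height.

Formulas can refer only to the order. The next section shows that they nevertheless have access to the rest of the structure.

## 4 Bisimulations on Scaffolds

Fix a scaffold, a valuation on it and a set $\mathsf P$ of variables. For vertices $x,y$, write $x\equiv y$ if they are on the same side and bisimilar over $\mathsf P$. We then call them *equivalent*.

If $x\equiv x'$, then every neighbour of $x$ is equivalent to a neighbour of $x'$. Indeed, let $y$ be a maximal point above $x$. Some point above $x'$ is bisimilar to $y$, and so is every maximal point above that one. The argument for minimal points is dual. We use this observation constantly.

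Call a vertex *flat* if, in its connected component under $\sim$, all upper vertices are equivalent and all lower vertices are equivalent. Flatness is invariant under $\sim$ and $\equiv$. **In this section, all vertices considered are non-flat.**

**Lemma 4.1.** *Equivalent cell blocks have the same sort. No block is equivalent to a leaf.*

*Proof.* We use three properties that are invariant under $\equiv$. An upper vertex is *thin* if all its neighbours are equivalent. A lower vertex is a *support* if it has a thin neighbour. An upper vertex is *bare* if none of its neighbours is a support.

Upper leaves are thin. An upper cell block $u$ is not thin. Otherwise all its neighbours would be equivalent to its leaf $\ell$. Every neighbour of a vertex equivalent to $u$ would then be equivalent to $\ell$, and vice versa, so $u$ would be flat.

It follows that the vertices of sorts $s_i$ and $r_i$ are supports. Lower leaves, vertices of sort $m$, columns, and lower children of cell blocks are not supports. Hence vertices of sort $b$ are bare, and vertices of all other upper sorts are not.

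*Step 1: ranks.* Consider walks whose lower vertices are all supports. The *rank* of an upper vertex $x$ is the least $i$ such that some such walk of length $2i$ leads from $x$ to a vertex sharing a neighbour with a bare vertex. Rank is invariant under $\equiv$. We show that $t_i(e)$ has rank $i$.

The path to $t_0(e)$ gives the upper bound. A walk of the above kind can leave the path $t_0(e),s_1(e),\dots,t_{107}(e)$ only at some $s_j(e)$, through its leaf or one of its children. Until it returns through $s_j(e)$, it visits only upper leaves, upper ports whose root has sort $s_j$ or one of $r_1,\dots,r_4$, and vertices of sorts $r_1,\dots,r_4,v_1,\dots,v_4\in K^-$. By (`Neighbour`), every vertex sharing a neighbour with an upper vertex in this list, or with $t_j(e)$ for $j\ge1$, has a sort other than $b$. So the walk has to reach $t_0(e)$, which takes at least $2i$ steps.

*Step 2: columns.* A column has neighbours of six different ranks and is not a support. The other lower cell blocks that may fail to be supports are those of sort $m$ and the lower ports, and they have at most five neighbours. A column of a different sort has only three neighbours besides its $t_i$, so it realizes at most four of the six ranks. Thus a column is equivalent to no leaf and to no cell block of a different sort.

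*Step 3: the sorts $v_i$ and $t_i$.* A vertex of sort $v_i$ is adjacent to columns of two sorts. An upper cell block of any other sort can match at most one of them, through its column if it is a $t_j$ and through its root if it is a port. This settles the sorts $v_i$.

A vertex of sort $t_i$ is not bare, so it is not equivalent to one of sort $b$. Nor is it equivalent to an upper port, since the latter is adjacent to a support with a neighbour of some sort $v_j$, and the supports adjacent to $t_i$ have no neighbour equivalent to such a vertex. Finally, the rank determines $i$, and the adjacent column determines the cell.

*Step 4: the other lower sorts.* Every lower cell block has a child and a neighbour of some sort $t_i$ or $v_i$. These are inequivalent, so the block is not equivalent to a leaf. Now record which sorts $t_i$ and $v_i$ occur among the neighbours up to equivalence:

| sort | sorts recorded |
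|---|---|
| $m$ | $t_0$ |
| $s_i$ | $t_{i-1},t_i$ |
| $r_i$ | $v_i$, and the sort of its links if it has any |
| $o_1\in K^+$ | $v_1,v_2$, and at most one more from the root |
| $o_2\in K^+$ | $v_3,v_4$, and at most one more from the root |

Different sorts cannot have the same record. For the $r_i$, note that their links have sorts $v_5,v_6\in K^-$ or $v_9\in K^+$, and that $r_5,r_6\in K^-$ and $r_9\in K^+$ have no links.

*Step 5: the other upper sorts.* Bareness separates the sorts $b$ from the upper ports. The two sorts $b$ are separated by their neighbours of sort $m$. The two upper ports are separated by their pairs of neighbours $r_i$, since a root can match at most one vertex of a pair.

Finally, every block $e$ has the inequivalent neighbours $o_1(e)$ and $o_2(e)$, so it is not equivalent to a leaf. ∎

We now compare arbitrary blocks through their cells. For blocks $e,e'$ on the same side, write $e\approx e'$ if $k(e)\equiv k(e')$ for every core vertex $k$.

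**Lemma 4.2.** *Let $e,e'$ be blocks on the same side.*

1. *If $k(e)\equiv k(e')$ for some $k$ that is not a leaf, then $e\approx e'$.*
2. *Suppose $e\approx e'$. For every block $d\sim e$ there is a block $d'\sim e'$ with $d\approx d'$. For every $y$ adjacent to a member of $e$ there is $y'$ adjacent to a member of $e'$ with $f(y)\approx f(y')$.*
3. *If $e$ is a cell block and $e\equiv e'$, then $e\approx e'$.*
4. *If $e\approx e'$, then $e\equiv e'$ and $k(e)\equiv k(e')$ for all $k\in K(e)$.*

*Proof.* (1) If $k$ and $k'$ are adjacent core vertices, then $k'(e')$ is the only neighbour of $k(e')$ of sort $k'$. So equivalence propagates through the core, which is connected. If $k$ is a port with core neighbours $k_1,k_2$, then some $k_j(e)$ is inequivalent to the root $e'$. Hence $k_j(e)\equiv k_j(e')$, and the first case applies.

(2) We have $h(e)\equiv h(e')$ and $g(e)\equiv g(e')$. The links of these vertices are distinguished from their other neighbours by their sort. So links are matched by links, and (1) applies.

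(3) Besides its children, $e$ has at most one neighbour equivalent to a port, namely a port of its own cell or its root. Since $o_1(e')\not\equiv o_2(e')$, we get $o_i(e')\equiv o_i(e)$ for some $i$. Apply (1).

(4) Let $k$ be a core neighbour of $o_i$ in $K(e)$. From $k(e)\equiv k(e')$ we obtain
$$o_i(e)\equiv o_i(e')\quad\text{or}\quad o_i(e)\equiv o_i(k(e')).\tag{$*$}$$

**Claim.** If $e$ is a cell block of a core sort and $e\approx e'$, then $e\equiv e'$.

*Proof of Claim.* Choose $i$ so that the sort of $e$ is not adjacent to $o_i$ in $K(e)$. Every neighbour of $o_i(k(e'))$, including its root, is a leaf, a port, or of a sort adjacent to $o_i$. None of them is equivalent to $e$, so the first alternative of $(*)$ holds. The only neighbour of $o_i(e')$ that can be equivalent to $e$ is its root $e'$. ⊣

Now let $e$ be arbitrary. If $o_i(e)\not\equiv o_i(e')$, then $(*)$ gives $o_i(k_1(e'))\equiv o_i(k_2(e'))$ for the two core neighbours $k_1,k_2$ of $o_i$. By (1) and the Claim, $k_1(e')\equiv k_2(e')$, contrary to Lemma 4.1. So corresponding ports are equivalent. Corresponding leaves are then equivalent as well, because no block is equivalent to a leaf.

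Suppose that $e\not\equiv e'$. Then $e$ is equivalent to a non-root neighbour of $o_1(e')$ and to a non-root neighbour of $o_2(e')$. These are cell blocks of the same sort, so both are children. By (1), $o_1(e')\approx o_2(e')$. By (2) and the Claim, both core neighbours of $o_1(e')$ are equivalent to neighbours of $o_2(e')$. Only the root could match either of them, and it cannot match both. This is a contradiction. ∎

The main difficulty is that an arbitrary vertex may have many neighbours that imitate blocks. The links at $g$ serve to identify the true one.

**Lemma 4.3.** *If $x\equiv x'$, then $f(x)\approx f(x')$.*

*Proof.* Call a vertex $u$ *exact* if $x\equiv u$ implies $f(x)\approx f(u)$ for all $x$.

**Claim.** If $x\equiv u$ and $u$ is adjacent to an exact block $d$, then $f(x)\approx f(y)$ for some $y\sim d$.

*Proof of Claim.* The vertex $x$ has a neighbour $z\equiv d$, and $f(z)\approx f(d)$. By Lemma 4.2(2), $f(x)\approx f(y)$ for some $y$ adjacent to a member of $f(d)=o_1(d)$. This member is $d$ or the leaf of $o_1(d)$. In the latter case $y=o_1(d)$. In both cases $y\sim d$. ⊣

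We prove exactness for successively larger classes of vertices $u$. Let $x\equiv u$.

*(a) $u$ is a marked cell block of a sort other than $o_1$.* The vertex $x$ has a neighbour $z$ equivalent to the leaf of $u$. All neighbours of $z$ are equivalent to $u$, so $f(z)\approx u$ by Lemma 4.2(3). The leaf is the only member of $u$, and $u$ is its only neighbour. So Lemma 4.2(2) gives $f(x)\approx f(u)$.

*(b) $u=k(e)$ is any other cell block.* Then $k$ is $m$, a column or a port. Choose neighbours $k_1,k_2$ of $k$ as follows: $b$ and $t_0$ for $m$, two $t_i$ with non-consecutive indices for a column, and the two core neighbours for a port. They are marked and have no links. Apart from $k$, they have no common neighbour and no port as a neighbour in the cell.

By (a) and the Claim, $f(x)\approx f(y_j)$ for some $y_j\sim k_j(e)$, where $j=1,2$. It suffices to show that some $y_j$ is $u$, so suppose not. We have $f(y_1)\equiv f(y_2)$ by Lemma 4.2(4). If $y_1$ were a leaf, then $f(y_1)=k_1(e)$, while $f(y_2)$ is $k_2(e)$ or a port. This is impossible, and the same applies to $y_2$. So $y_1,y_2$ are cell blocks, and $y_1\equiv y_2$ by Lemma 4.2(1) and (4). As they have the same sort, both are children. The same two items now give $k_1(e)\equiv k_2(e)$, a contradiction.

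*(c) $u$ is any block.* Apply the Claim to the cell block $f(u)$ to get $f(x)\approx f(y)$ with $y\sim f(u)$. If $y$ is a member of $f(u)$, we are done. Otherwise $y$ is a cell block. Since $f(x)\equiv f(y)$, the vertex $x$ is equivalent to a neighbour $z$ of $f(y)$, and $z$ is a cell block or a leaf. As $z\equiv u$, it is a cell block. So $z$ is exact, and $f(x)\approx f(z)\approx f(u)$.

*(d) $u$ is any vertex.* By (c) and the Claim, $f(x)\approx f(y)$ with $y\sim f(u)$. Again we may assume that $y$ is not a member of $f(u)$, so $y$ is a block. Then $x$ is equivalent to a neighbour $z$ of $f(y)$, and $z$ is a block or a leaf. Blocks are exact by (c). Leaves are exact by Lemma 4.2(3), as in (a). So $f(x)\approx f(z)\approx f(u)$. ∎

**Proposition 4.4.** *If $x\equiv x'$, then $f(x)\equiv f(x')$. Moreover, the following hold for equivalent blocks $e,e'$:*

1. *$k(e)\equiv k(e')$ for all $k\in K(e)$;*
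2. *every block adjacent to $e$ is equivalent to a block adjacent to $e'$;*
3. *if $e,e'$ are upper, then $\gamma e\equiv\gamma e'$ for all $\gamma\in\mathbf F$;*
4. *every member of $e$ is equivalent to a member of $e'$.*

*Proof.* The first assertion follows from Lemmas 4.3 and 4.2(4). Together with Lemma 4.2(1), these lemmas show that for blocks
$$e\equiv e'\iff e\approx e'\iff f(e)\equiv f(e').\tag{$**$}$$
Items 1 and 2 now follow from Lemma 4.2(4) and (2).

For item 3, $v_9(\sigma_ie)$ is the only neighbour of $r_{6+i}(e)$ of its sort. So $e\approx e'$ implies $\sigma_ie\approx\sigma_ie'$. For $\sigma_i^{-1}$, start from $v_9(e)$ instead.

For item 4, let $x$ be a member of $e$, and choose $x'\sim e'$ with $x'\equiv x$. We may assume that $x'$ is not a member of $e'$, so it is a block. Put $d:=f(x')=o_1(x')$. Then $d\equiv f(x)=e\equiv e'$. The vertex $o_2(x')$ is adjacent to the member $x'$ of $d$. By Lemma 4.2(2), $e'$ has a member $z$ with a neighbour $y$ such that $f(y)\equiv f(o_2(x'))$.

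Choose $u\sim d$ with $u\equiv z$. If $u$ were the leaf of $d$, then $y\equiv d$, so $f(d)\equiv f(o_2(x'))$. By $(**)$ this would give $o_1(x')\equiv o_2(x')$, which is impossible. So $u$ is a block. Since $f(u)\equiv f(z)=e'\equiv f(x')$, we conclude from $(**)$ that $z\equiv u\equiv x'\equiv x$. ∎

## 5 Base Structures and Two Translations

This section shows that scaffolds and a much simpler class of polymodal frames interpret each other.

**Definition 5.1.** A *base structure* $S$ consists of five disjoint sets $D\neq\varnothing$, $T^+$, $T^-$, $E^+$, $E^-$, called its *parts*, together with:

- a partial order $\le$ on $D$;
- relations $\rho^+\subseteq D\times T^+$ and $\rho^-\subseteq D\times T^-$, each with domain $D$;
- a function $f:T^+\to E^-$ and a surjection $f:T^-\to E^+$;
- a relation $R\subseteq E^+\times E^-$;
- an action of $\mathbf F$ on $E^+$.

The *basic relations* are $\le$, $\rho^+$, $\rho^-$, the two functions $f$, $R$, $\sigma_1$, $\sigma_2$, and their converses. *Base formulas* have one box for each basic relation. Pointed models are pointed in $D$, validity means truth throughout $D$ under all valuations, and bisimulations relate only points of the same part.

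We write $\mathbb B_N$ for the class of base structures on which $N$ acts trivially and in which $D$ has finite height.

**Definition 5.2.** The base structure $\mathsf B(X)$ of a scaffold $X$ has the following parts, taken as disjoint copies. The part $D$ is $X$ with its order, $T^+$ and $T^-$ are the upper and lower vertices, and $E^+$ and $E^-$ are the upper and lower blocks. The relations $\rho^\pm$ are comparability, $R$ is adjacency, and $f$ and the action are those of $X$.

**Definition 5.3.** The scaffold $\mathsf X(S)$ of a base structure $S$ consists of the points of $S$ and all formal terms $k_n(\cdots k_1(e)\cdots)$ with $e\in E^+\cup E^-$. Here each $k_j$ belongs to the cell determined by the side of its argument, and only $k_n$ may be a leaf. Points of $T^+\cup E^+$ are upper, and points of $T^-\cup E^-$ are lower.

The blocks are the points of $E^+\cup E^-$ and the terms that are not leaves. We extend $f$ as (`Cell`) prescribes, and let $\mathbf F$ fix the new upper blocks. Adjacency is the least symmetric relation such that:

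- $y\sim z$ whenever $x\,\rho^-y$, $x\le x'$ and $x'\rho^+z$;
- $x\sim f(x)$ for $x\in T^+\cup T^-$, and $e\sim e'$ whenever $e\,R\,e'$;
- for every block $e$, we have $e\sim o_i(e)$, and $k(e)\sim k'(e)$ for adjacent $k,k'\in K(e)$;
- $r_{6+i}(e)\sim v_9(\sigma_ie)$ for every upper block $e$ and $i\in\{1,2\}$;
- if $x\sim y$, then $g(f(x))\sim g(f(y))$;
- if $e\sim e'$ are blocks, then $h(e)\sim h(e')$.

The order is generated by the order of $D$ and the following pairs: $y<x$ if $x\,\rho^-y$; $x<z$ if $x\,\rho^+z$; and $y<z$ if a lower vertex $y$ is adjacent to an upper vertex $z$.

The first clause ensures that transitivity creates no further adjacencies, and (`Neighbour`) holds because adjacency is the least such relation. So $\mathsf X(S)$ is a scaffold. Both constructions preserve finite height and triviality of the action of $N$.

Every point of $\mathsf X(S)$ is uniquely of the form $\alpha(a)$ with $a\in S$. Here the *address* $\alpha$ consists of the name of the part of $a$ and a possibly empty word $k_n\cdots k_1$. As the variables of base formulas we take symbols $p_\alpha$, one for each tense variable $p$ and each address $\alpha$. A valuation on $S$ *induces* the valuation on $\mathsf X(S)$ that makes $p$ true at $\alpha(a)$ iff $p_\alpha$ is true at $a$.

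**Lemma 5.4.** *For every tense formula $\varphi$ there is a base formula $\varphi^\sharp$, whose variables are of the form $p_\alpha$ with $p\in\mathsf P(\varphi)$, such that*
$$\mathsf X(S),x\models\varphi\iff S,x\models\varphi^\sharp$$
*for all $S$, all $x\in D$, and every valuation on $S$ together with the valuation it induces.*

*Proof.* We claim that for each address $\alpha$ there is a finite set of pairs $(\beta,Q)$, independent of $S$, with $\beta$ an address and $Q$ a possibly empty composition of basic relations, such that the points above $\alpha(a)$ are exactly the points $\beta(a')$ with $a\,Q\,a'$ for one of these pairs. We claim the same for the points below.

For empty words this is immediate from Definition 5.3. For other words it suffices to describe the neighbours, and only the links at $g$ and $h$ need attention. We use induction on the length of the word. The links of $h(e)$ are obtained from the neighbours of $e$, whose word is shorter. The links of $g(e)$ are obtained from the neighbours of the members of $e$. These members are given by $f^{-1}$ if $e\in S$, and otherwise they are its leaf or its root. In each case their words are shorter than that of $g(e)$. This proves the claim.

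Now define $\varphi_\alpha$ by sending $p$ to $p_\alpha$, commuting with the Boolean connectives, and putting $(\Box\varphi)_\alpha:=\bigwedge_{(\beta,Q)}[Q]\varphi_\beta$. The clause for $\blacksquare$ is analogous. By induction, $\varphi$ holds at $\alpha(a)$ iff $\varphi_\alpha$ holds at $a$. Take $\varphi^\sharp:=\varphi_D$. ∎

Let $\pi:\mathsf X(\mathsf B(X))\to X$ send each copy of a point to that point, and let $\pi(k(e)):=k(\pi(e))$.

**Lemma 5.5.** *The map $\pi$ is a bounded morphism.*

*Proof.* The map preserves blocks and commutes with $f$, with the maps $k$ and with the action. The clauses of Definition 5.3 therefore hold of the images in $X$, so $\pi$ preserves the order.

The back conditions hold at points of $D\cup T^+\cup T^-$, because every point of $X$ has a copy in $D$. Any other point is mapped to a block or a leaf, and by (`Block`) these are comparable only with vertices. So it suffices to prove the following for every vertex $x$, by induction on the length of its word: each neighbour of $\pi(x)$ is the image of a neighbour of $x$, and if $x$ is a block, then members lift to members and adjacent blocks lift to blocks.

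For $x\in T^+\cup T^-$, a neighbour of $\pi(x)$ lifts to its copy in $T^+\cup T^-$. For $x\in E^+\cup E^-$, members lift to their copies in $T^+\cup T^-$ and adjacent blocks to their copies in $E^+\cup E^-$. By (`Block`), there are no other neighbours.

For $x=k(e)$, compare (`Cell`) and (`Neighbour`) in the two scaffolds. Only the links at $g$ and $h$ require the induction hypothesis. A link of $h(\pi(e))$ comes from a block adjacent to $\pi(e)$, which lifts to a block adjacent to $e$. A link of $g(\pi(e))$ comes from a member of $\pi(e)$ and a neighbour of that member, and we lift these in turn. ∎

Given a valuation $V$ on $X$, let $V^*$ make $p_\alpha$ true at a point $a$ of $\mathsf B(X)$ iff $a$ lies in the part named by $\alpha$ and $\pi(\alpha(a))\in V(p)$. The valuation induced by $V^*$ is the inverse image of $V$ under $\pi$.

**Lemma 5.6.** *For every base formula $\theta$ there is a tense formula $\theta^\flat$, containing $p$ only if $\theta$ contains some $p_\alpha$, such that*
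$$X,V,x\models\theta^\flat\iff\mathsf B(X),V^*,x\models\theta$$
*for all scaffolds $X$, valuations $V$ and points $x\in X$.*

*Proof.* Let $\mathsf P$ be the set of those $p$ for which some $p_\alpha$ occurs in $\theta$. The right-hand side is a first-order property of $x$ in $(X,V)$. By Lemma 2.3, it suffices to show that it is invariant under $\mathsf P$-bisimulations. By taking a disjoint union, we may work in one scaffold.

Relate two points in the same part of $\mathsf B(X)$ if they are bisimilar in $(X,V)$. In $E^-$, require in addition that both or neither have members. We check that this is a bisimulation for all $p_\alpha$ with $p\in\mathsf P$.

The conditions for $\le$, $\rho^\pm$ and their converses follow from bisimilarity in $X$, since a point bisimilar to a maximal (minimal) point is bisimilar to every point above (below) it. The atomic condition in $D$ is clear. At non-flat vertices, all remaining conditions are given by Proposition 4.4.

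Now consider two related flat vertices. In their components, any two vertices on the same side are equivalent. The maps $f$ and $k$ and the action stay within a component. This gives the atomic condition and the conditions for $f$ and $\sigma_i^{\pm1}$. The condition for $f^{-1}$ holds because related blocks agree on having members.

It remains to treat $R$ and its converse at related flat blocks $e,e'$. A block adjacent to $e$ that has members is matched by $o_1(e')$. One that has no members is lower, so $e'$ is upper. It is then matched by $o_2(e')$, which has no members either. ∎

**Proposition 5.7.** *Let $N$ be a normal subgroup of $\mathbf F$.*

1. *If $\varphi\to\psi\in\Lambda_N$, then $\varphi^\sharp\to\psi^\sharp$ is valid on $\mathbb B_N$.*
2. *If $\theta\to\eta$ is valid on $\mathbb B_N$, then $\theta^\flat\to\eta^\flat\in\Lambda_N$.*
3. *$\varphi\leftrightarrow(\varphi^\sharp)^\flat\in\Lambda_N$.*

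*The same statements hold if finite height is dropped from the definitions of both $\Lambda_N$ and $\mathbb B_N$.*

*Proof.* Item 1 follows from Lemma 5.4 and item 2 from Lemma 5.6. For item 3, Lemmas 5.6 and 5.4 show that $(\varphi^\sharp)^\flat$ holds at $x$ in $X$ iff $\varphi$ holds at the copy $x\in D$ in $\mathsf X(\mathsf B(X))$. By Lemma 5.5, this is equivalent to the truth of $\varphi$ at $x$ in $X$. ∎

## 6 Bisimulation Expansion for Base Structures

The following is a variant of Sano's bisimulation expansion property [13] in which the depth in the hypothesis may exceed the depth in the conclusion. The weights and anchors in the proof adapt the witnessing technique of [4, 17] to two directions.

**Lemma 6.1.** *Let $\mathsf P_1,\mathsf P_2$ be sets of base variables with $\mathsf P_1$ finite, and let $n\in\omega$. There is $n'\in\omega$ with the following property. If pointed models $(S_1,x_1)$ and $(S_2,x_2)$ from $\mathbb B_N$ are $n'$-bisimilar over $\mathsf P_1\cap\mathsf P_2$, then some pointed model from $\mathbb B_N$ is $n$-bisimilar to $(S_1,x_1)$ over $\mathsf P_1$ and bisimilar to $(S_2,x_2)$ over $\mathsf P_2$.*

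*Proof.* The *type* of a point is the set of formulas over $\mathsf P_1$ of depth at most $n$ that are true at it. Let $\kappa$ be the number of possible types. Put $C:=6\kappa+2$ and $n':=nC$. Write $x\simeq_j y$ for $j$-bisimilarity over $\mathsf P_1\cap\mathsf P_2$.

For $x$ in the part $D$ of $S_1$, let $U(x)$, $U^\circ(x)$ and $L(x)$ be the sets of types of the points $\ge x$, $>x$ and $\le x$, respectively. Define the *weight*
$$w(x):=|U(x)|+|U^\circ(x)|+\kappa-|L(x)|\le3\kappa.$$
If $x\le x'$, then $w(x')\le w(x)$, and equality implies that $U$ and $L$ agree at $x$ and $x'$.

**Construction.** We build a structure $S$ by repeatedly creating fresh nodes. Each node has an integer *level* $j$ and a point $y\in S_2$, which determines its part. A node with $j\ge0$ is *live*, and it also carries a point $x\in S_1$ with $x\simeq_{jC}y$. The initial node has level $n$ and carries $(x_1,x_2)$.

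*Upward steps.* Consider a node in $D$. If it was itself created by an upward step, the nodes we create above it get its level. Otherwise they get its level minus one. Call this new level $j$. If $j<0$, create one node for each $y'>y$.

If $j\ge0$, we use an *anchor* $(x_0,y_0)$ satisfying, with $w:=w(x)$,
$$x_0\le x,\quad y_0\le y,\quad w(x_0)=w,\quad x_0\simeq_{jC+2w+2}y_0,\quad x\simeq_{jC+2w+1}y.\tag{$\dagger$}$$
A node created by an upward step receives its anchor when it is created. Any other node uses $(x,y)$ itself, which satisfies $(\dagger)$ because $x\simeq_{(j+1)C}y$. We create the following nodes.

1. For each $y'>y$, choose $x'\ge x_0$ with $x'\simeq_{jC+2w+1}y'$, and create a node carrying $(x',y')$. Its anchor is $(x_0,y_0)$ if $w(x')=w$, and $(x',y')$ if $w(x')<w$.
2. For each type $\tau\in U^\circ(x)$, choose $x'>x$ maximal among the points of type $\tau$. This is possible by finite height. Then $\tau\notin U^\circ(x')$, so $w(x')<w$. Choose $y'\ge y$ with $x'\simeq_{jC+2w}y'$, and create a node carrying $(x',y')$ with anchor $(x',y')$.

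In each case the new node satisfies $(\dagger)$, and
$$U(x')\subseteq U(x),\qquad L(x)\subseteq L(x').\tag{$\ddagger$}$$

*Downward steps* are defined dually, with the dual weight. The order of $S$ is generated by the upward and downward steps. Thus $(\ddagger)$ holds for any two live nodes joined by a step, where $x$ belongs to the lower node and $x'$ to the upper node.

*Other steps.* Consider a node of level $j$ and a basic relation other than $\le$, $\ge$ and $\sigma_i^{\pm1}$. We create successors of level $j-1$ along this relation. If $j\ge1$, there is one for each pair $(x',y')$ of successors of $x$ and $y$ with $x'\simeq_{(j-1)C}y'$. Otherwise there is one for each successor $y'$ of $y$. The only exception is that a node created along $f^{-1}$ gets no new $f$-successor.

*Orbits.* Whenever a step creates a node $z$ in $E^+$ of level $j$, we extend it to a free orbit $\{\gamma z\mid\gamma\in\mathbf F/N\}$. The node $\gamma z$ has level $j-|\gamma|$, where $|\gamma|$ is word length. It carries $\gamma y$, and also $\gamma x$ if it is live. The other steps are then applied to every node of the orbit.

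**The structure $S$ belongs to $\mathbb B_N$.** Every node in $T^+\cup T^-$ has exactly one $f$-successor. The domain conditions on $\rho^\pm$ and the surjectivity onto $E^+$ are inherited from $S_2$.

Along consecutive upward steps, neither does $y$ decrease nor does the weight increase, and each step strictly raises $y$ or strictly lowers the weight. So such sequences have bounded length, and the same holds for downward steps. The order steps form a forest. An ascending path in it first retraces consecutive downward steps and then follows consecutive upward steps. Hence the order is a partial order of finite height.

**The two bisimulations.** Evaluate the variables in $\mathsf P_2$ at a node as at its point $y$. Evaluate the other variables as at $x$ if the node is live, and make them false otherwise. By construction, the map sending each node to its point $y$ is a bounded morphism over $\mathsf P_2$.

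It remains to show that a live node of level $j$ agrees with its point $x$ on all formulas over $\mathsf P_1$ of depth at most $j$. We use induction on the formula. Variables and Boolean connectives are immediate, so consider a diamond and let $j\ge1$.

For a relation other than the order, each successor of the node has level at least $j-1$ and carries a successor of $x$. Conversely, each successor of $x$ is carried by such a node. So the induction hypothesis applies.

For $\le$, the description of ascending paths shows that all nodes above the given one have level at least $j-1$. By $(\ddagger)$, the points they carry have types in $U(x)$. Conversely, each type in $U(x)$ is the type of $x$ or is supplied by clause 2. Again the induction hypothesis applies. The case of $\ge$ is dual.

Applying this to the initial node and using Fact 2.2(1) completes the proof. ∎

## 7 Uniform Interpolation Property of the Logics $\Lambda_N$

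**Proposition 7.1.** *For every normal subgroup $N$ of $\mathbf F$, the logic $\Lambda_N$ has the uniform interpolation property.*

*Proof.* Fix $\varphi$ and $p$. Let $\mathsf P_1$ be the set of variables of $\varphi^\sharp$, and let $n$ be its modal depth. Let $\mathsf P_2$ consist of all $q_\alpha$ with $q\ne p$, and take $n'$ from Lemma 6.1. By Fact 2.2(1), there is a base formula $\theta$ over $\mathsf P_1\cap\mathsf P_2$ that holds at a pointed model iff that model is $n'$-bisimilar over $\mathsf P_1\cap\mathsf P_2$ to a model of $\varphi^\sharp$ from $\mathbb B_N$. Define $\exists p.\varphi:=\theta^\flat$.

The condition (`variable`) follows from Lemmas 5.4 and 5.6. Since $\varphi^\sharp\to\theta$ is valid on $\mathbb B_N$, (`derivability`) follows from Proposition 5.7(2) and (3).

For (`uniformity`), suppose that $\varphi\to\psi\in\Lambda_N$ and $p\notin\mathsf P(\psi)$. By Proposition 5.7(1), $\varphi^\sharp\to\psi^\sharp$ is valid on $\mathbb B_N$. By Lemma 6.1, every model of $\theta$ from $\mathbb B_N$ is bisimilar over $\mathsf P_2$ to a model of $\varphi^\sharp$ from $\mathbb B_N$. All variables of $\psi^\sharp$ are in $\mathsf P_2$, so $\theta\to\psi^\sharp$ is valid on $\mathbb B_N$. Proposition 5.7(2) and (3) give $\theta^\flat\to\psi\in\Lambda_N$. ∎

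**Lemma 7.2.** *For each $\gamma\in\mathbf F$ there is a tense formula $\chi_\gamma$ with the following properties. If $\gamma\in N$, then $\chi_\gamma$ is valid on all $N$-scaffolds. If $\gamma\notin N$, then $\chi_\gamma$ is refuted on an $N$-scaffold of finite height by a valuation whose values are upward closed.*

*Proof.* Let $[\gamma]$ be a sequence of boxes leading from each $e\in E^+$ to $\gamma e$, and put
$$\chi_\gamma:=\big([\rho^-][f](p_{E^+}\to[\gamma]p_{E^+})\big)^\flat.$$
The first property follows from Lemma 5.6.

Suppose $\gamma\notin N$. Take $S\in\mathbb B_N$ in which $E^+$ is $\mathbf F/N$ with its natural action, $f$ maps $T^-$ bijectively onto $E^+$, and the other parts are singletons. In $\mathsf X(S)$, make $p$ true at just one point $e\in E^+$. This point is maximal and $\gamma e\ne e$. So $\chi_\gamma$ fails at the member of $e$. ∎

We can now state the main theorem.

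**Theorem 7.3.** *For normal subgroups $N,N'$ of the free group of rank two, the following hold.*

1. *$\Lambda_N$ is a Kripke complete normal extension of $\mathbf{S4t}$ with the uniform interpolation property.*
2. *$\Lambda_N\subseteq\Lambda_{N'}$ iff $N\subseteq N'$.*
3. *The $\Box$-fragment and the $\blacksquare$-fragment of $\Lambda_N$ are both $\mathbf{Grz}$.*

*In particular, exactly $2^{\aleph_0}$ normal extensions of $\mathbf{S4t}$ have the uniform interpolation property.*

*Proof.* Item 1 follows from Definition 3.3 and Proposition 7.1. If $N\subseteq N'$, then every $N'$-scaffold is an $N$-scaffold, so $\Lambda_N\subseteq\Lambda_{N'}$. The converse follows from Lemma 7.2.

For item 3, recall that $\mathbf{Grz}$ is valid on partial orders of finite height and complete for finite partial orders [3]. Given a finite partial order $D$, let $T^+$ be a copy of its set of maximal points, and let $\rho^+$ relate each point to the copies of the maximal points above it. Take the other parts to be singletons. Then $D\cup T^+$ is upward closed in $\mathsf X(S)$, and identifying each copy with its original preserves the truth of $\blacksquare$-free formulas. So every such formula refutable on $D$ is refutable on $\mathsf X(S)$. The past fragment is treated dually.

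Finally, $\mathbf F$ has $2^{\aleph_0}$ normal subgroups, since there are that many non-isomorphic groups on two generators [10]. ∎

Bi-intuitionistic formulas are interpreted on partial orders by upward closed valuations. Implication is read as $\Box(\varphi\to\psi)$ and co-implication as $\blacklozenge(\varphi\wedge\neg\psi)$. The formulas valid on a non-empty class of partial orders form a *bi-intermediate logic* $L$.

Following Pitts [11], we say that $L$ has *uniform interpolation* if for all $\varphi$ and $p$ there are formulas $\varphi_\exists$ and $\varphi_\forall$ over $\mathsf P(\varphi)\setminus\{p\}$ such that, for every $\psi$ not containing $p$,
$$\varphi\to\psi\in L\iff\varphi_\exists\to\psi\in L,\qquad\psi\to\varphi\in L\iff\psi\to\varphi_\forall\in L.$$

**Corollary 7.4.** *There are $2^{\aleph_0}$ bi-intermediate logics with uniform interpolation, and hence with Craig interpolation.*

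*Proof.* Let $L_N$ be the bi-intermediate logic of the $N$-scaffolds of finite height. Let $\varphi^*$ be the Gödel translation [19], which reads the connectives as above and sends $p$ to $\Box p$. Then $\varphi\to\psi\in L_N$ iff $\varphi^*\to\psi^*\in\Lambda_N$.

Under upward closed valuations, every tense formula $\chi$ is equivalent to a Boolean combination of bi-intuitionistic formulas in its variables, and each of $\Box\chi$ and $\blacklozenge\chi$ is equivalent to a single such formula. This follows by induction, using conjunctive normal form under $\Box$ and disjunctive normal form under $\blacklozenge$.

Choose $\varphi_\exists$ equivalent in this sense to $\blacklozenge\exists p.\varphi^*$, and $\varphi_\forall$ equivalent to $\Box\neg\exists p.\neg\varphi^*$. The required equivalences follow from Proposition 7.1, since $\psi^*$, $\Box\psi^*$ and $\blacklozenge\psi^*$ are equivalent. By Lemma 7.2, the bi-intuitionistic equivalent of $\Box\chi_\gamma$ belongs to $L_N$ iff $\gamma\in N$. So the logics $L_N$ are pairwise distinct. ∎

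## 8 Failure of Uniform Interpolation Property without Finite Height

Let $\Lambda_N^\infty$ be the tense logic of all $N$-scaffolds. The positive half of the next theorem uses the standard method of bisimulation products (cf. [2, Section 2.5]). The negative half uses the alternation argument of [5], with the formula that Sano [13] applied to $\mathbf{S4t}$.

**Theorem 8.1.** *The logics $\Lambda_N^\infty$ are pairwise distinct normal extensions of $\mathbf{S4t}$. Each has the Craig interpolation property and lacks the uniform interpolation property.*

*Proof.* Distinctness follows from Lemma 7.2.

By Proposition 5.7, it suffices to prove Craig interpolation for the elementary class of all base structures on which $N$ acts trivially. Suppose that $\theta\to\eta$ has no interpolant. By compactness and Fact 2.2(2), this class contains a model of $\theta$ and a model of $\neg\eta$ that are bisimilar over the common variables. The pairs of bisimilar points, with componentwise relations, form a structure in the same class, and both projections are bounded morphisms. Combining the two valuations gives a model of $\theta\wedge\neg\eta$. So $\theta\to\eta$ is not valid.

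For the failure of uniform interpolation, put
$$\varphi:=p\wedge\Box(p\to r\wedge\lozenge q)\wedge\Box(q\to\neg r\wedge\lozenge p),$$
and suppose that $\chi:=\exists p.\exists q.\varphi$ exists. Let $D$ be a copy of $\mathbb Z$ followed by the chain $\cdots<-2<-1<0$. Complete it to a base structure $S$ whose other parts are singletons. In $\mathsf X(S)$, make $r$ true exactly at the even points of the two chains.

At an even point $z$ of the first chain, $\varphi$ holds for suitable values of $p$ and $q$. So $\chi$ holds at $z$. On the other hand, for every $l$, the formula $\varphi$ implies a formula in $r$ saying that there is an ascending sequence of $l$ points along which $r$ alternates. By (`uniformity`), $\chi$ implies these formulas too. So $\chi$ fails throughout the second chain.

Call a point of $D$ *$j$-deep* if it is in the first chain or is at most $-j$ in the second. At layer $j$, relate two points of $S$ if they are equal, or if they are both $j$-deep and have the same parity. This is a layered bisimulation. Indeed, consider a move along the order from one of two $j$-deep points, with $j\ge1$. If its target is $(j-1)$-deep, we answer by staying put or by moving one step in the same direction. Otherwise its target lies above both points, and we answer with that target. Moves along $\rho^\pm$ have the same target on both sides.

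Thus $z$ and the point $-2j$ of the second chain agree on $\chi^\sharp$ for all large $j$. This contradicts Lemma 5.4. ∎

## 9 Further Directions

We have shown that Maksimova's finiteness theorems have no analogue for tense logics above $\mathbf{S4t}$ or for bi-intermediate logics, even when Craig interpolation is strengthened to uniform interpolation. Several questions remain.

First, our logics are defined semantically, and we have not shown that any of them is finitely axiomatizable. If $\Lambda_N$ is finitely axiomatizable whenever $\mathbf F/N$ is finitely presented, the formulas $\chi_\gamma$ offer a route to a finitely axiomatizable but undecidable extension of $\mathbf{S4t}$ with uniform interpolation.

Second, the frames $\mathsf X(S)$ are infinite. It would be interesting to know how many extensions of $\mathbf{S4t}$ have both uniform interpolation and the finite model property.

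Finally, the translation $\theta^\flat$ gives no control over the polarity of variables. Our argument therefore does not determine how many extensions of $\mathbf{S4t}$ have Lyndon interpolation.
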